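\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Threshold at Three Inputs and Four Outputs for the Channel Capacity of Symmetric Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watanabe and Kamoi showed that the sum capacity of a discrete memoryless multiple-access channel (MAC) with $m$ outputs is achieved with at most $m$ letters per user. We determine how much further the problem can be reduced when the MAC is symmetric in its $N$ users, each of which has $n$ letters. If $n=2$ or $m\le3$, then $\binom{n+m-1}{m}$ different input distributions suffice, whatever $N$ is. For all other alphabet sizes and every $N\ge2$, there is a symmetric MAC whose capacity is achieved only if no two users have the same distribution. For $3\le n<m$ no reduction of dimension is possible: a closed set that contains an optimal input of every symmetric MAC has interior points. For $n\ge m\ge4$ the dimension can be lowered from $N(m-1)$ to $N(m-2)+O(1)$, and no further. The same threshold governs computation. With the alphabets fixed, the capacity of a symmetric MAC can be found within $2^{-L}$ in time polynomial in $L$ and the size of the channel table if $n=2$ or $m\le3$, and this problem is NP-hard otherwise.
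\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} channel capacity, or sum capacity, of an $N$-user multiple-access channel (MAC) is the maximum of the mutual information over independent inputs. This function is not concave, and its number of variables grows with $N$. Watanabe and Kamoi~\cite{WK} proposed two simplifications. First, no user needs more letters than the number $m$ of outputs, so it is enough to study {\em elementary} MACs, whose input alphabets are no larger than the output alphabet. Second, they asserted that the Kuhn--Tucker conditions are sufficient for an elementary MAC.

For a MAC that is {\em symmetric} in its users, the second assertion would remove the growth with $N$ altogether. If the transition probabilities are positive, the best input in which all users have the same distribution satisfies the Kuhn--Tucker conditions by symmetry, so one distribution would always suffice. B\"uhler and Wunder~\cite{BW} refuted the assertion with a two-user example. This leaves open whether a few distributions suffice for many users, or whether the first simplification is all that can be had.

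In this paper we show that the answer depends on the alphabet sizes in a sharp way. Let each user have $n$ letters. If $n=2$ or $m\le3$, every symmetric MAC has an optimal input with at most $\binom{n+m-1}{m}$ different distributions. In every other case, beginning with the elementary MAC with three inputs and four outputs, all $N$ users may need different distributions.

The lower bound excludes more than coincidences among users. If $3\le n<m$, no closed set with empty interior contains an optimal input of every symmetric MAC. Thus the dimension in the reduction of~\cite{WK} cannot be lowered at all. If $n\ge m\ge4$, it can be lowered by exactly one per user, up to a term independent of $N$. We also show that for fixed alphabets, computing the capacity to high precision takes polynomial time below the threshold and is NP-hard above it.

The examples are built in three steps. We add noise to the collision channel~\cite{MM} so that its optimal inputs are those with prescribed probabilities of silence, success and collision. We then perturb the channel so that a chosen symmetric multilinear function decides among these inputs. Finally we find such a function that places the users near $N$ prescribed points of a parabola. Three constraints make the last step possible, and four outputs supply them.

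The capacity region of the MAC was found by Ahlswede~\cite{Ahlswede} and Liao~\cite{Liao}. Methods of computation are studied in~\cite{Calvo,Seshadri}. Leditzky {\em et al.}~\cite{Leditzky} proved NP-hardness for two users with growing alphabets, by making the payoff of a game appear in the mutual information; our second step is in that spirit. Here the alphabets are fixed, and the channel table has size polynomial in $N$. Symmetric MACs are a standard model of random access~\cite{YKE}, and for particular channels it is known that users can gain from different distributions (see, e.g., \cite{BP}).

The closest general results concern binary variables. Hoeffding~\cite{Hoeffding} showed that an expectation of a sum of independent Bernoulli variables with given mean can be maximized using only one parameter value other than $0$ and $1$. Riener and Schabert~\cite[Theorem 2.8]{RS} proved the corresponding principle for real-rooted polynomials under any number of linear constraints. Our upper bound for binary inputs is an adaptation of their argument. The new results are the bound for three outputs and the lower bounds. In particular, the principle of few distinct values extends to ternary variables under two constraints and fails under three.

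Section~\ref{S:def} gives the definitions. Section~\ref{S:main} proves the upper bound, Theorem~\ref{T:upper}, and states Theorems~\ref{T:lower} and~\ref{T:comp}. Section~\ref{S:feat} develops the features of the construction, and Section~\ref{S:bin} applies them to binary inputs. Sections~\ref{S:lower} and~\ref{S:comp} prove Theorems~\ref{T:lower} and~\ref{T:comp}. Section~\ref{S:concl} contains closing comments.

\section{Symmetric MAC}\label{S:def}

Throughout, $N,n,m\ge2$. Logarithms are natural, $H$ is entropy, $D$ is divergence, and $|\cdot|$ is the Euclidean norm.

{\it A symmetric $(n;m)$-MAC} has $N$ users with alphabet $\{0,\dots,n-1\}$ and outputs $\{0,\dots,m-1\}$. Its output distribution $P_\tau$ depends only on the {\em composition} $\tau=(\tau_0,\dots,\tau_{n-1})$, where $\tau_a$ is the number of users sending $a$. It is elementary if $n\le m$.

{\it An input} is a tuple $p=(p_1,\dots,p_N)$ of input probability distributions (IPDs), used independently. The inputs form a product $X$ of $N$ simplices, of dimension $N(n-1)$. We identify $p_k$ with the linear form $\ell_k=\sum_ap_k(a)z_a$ and put
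\[
\Lambda(p)=\ell_1\ell_2\cdots\ell_N .
\]
The coefficient of $z^\tau$ in $\Lambda(p)$ is the probability of $\tau$. We write $\E_pf$ for the expectation of a function $f(\tau)$, and $\|f\|=\max_\tau|f(\tau)|$. The functions $p\mapsto\E_pf$ are exactly the symmetric multilinear forms in $p_1,\dots,p_N$.

{\it The mutual information} has the form
\begin{equation}\label{E:I}
I(p)=H(\mathsf P\Lambda(p))+g(\Lambda(p)),
\end{equation}
where the linear map $\mathsf P$ sends $z^\tau$ to $P_\tau$ and the linear functional $g$ sends $z^\tau$ to $-H(P_\tau)$. The capacity is $C=\max_XI$, and a maximizer is called {\em optimal}.

{\it A master domain} is a closed set $M\subseteq X$ that contains an optimal input of every $N$-user symmetric $(n;m)$-MAC. Let $d(N,n,m)$ be the least dimension of a semialgebraic master domain. The faces used in~\cite[Theorem 1]{WK} form a master domain, which gives
\begin{equation}\label{E:WK}
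d(N,n,m)\le N(\min\{n,m\}-1).
\end{equation}

{\it An enlargement} of a MAC is obtained by two operations. An output letter can be split into two equally likely copies, which leaves $I$ unchanged. New input letters can be added that act like the letter $0$. Both operations preserve $C$, and merging the new letters with $0$ maps optimal inputs to optimal inputs.

{\it The degenerate property} behind (\ref{E:WK}) is that a user with too many letters can move without changing the output distribution. We need a version in which several users move together.

\begin{lemma}\label{L:flat}
Let $I$ have the form (\ref{E:I}) with any linear $g$. Let $\varepsilon>0$, and let $p$ maximize $J=I+\varepsilon|\Lambda|^2$ on $X$. Call a form $W$ {\em flat} if there are inputs $p(t)$, for all small $|t|$, with
\[
\Lambda(p(t))=\Lambda(p)+tW+O(|t|^3).
\]
Then no $m$-dimensional vector space consists of flat forms.
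\end{lemma}

\begin{IEEEproof}
The coefficients of a flat $W$ sum to zero, so $\mathsf PW$ lies in a fixed space of dimension $m-1$. An $m$-dimensional space of flat forms would contain $W\ne0$ with $\mathsf PW=0$. Along $p(t)$ the output distribution would change by $O(|t|^3)$, and its entropy by $O(|t|^3\log(1/|t|))=o(t^2)$. Hence, for small $t\ne0$,
\[
J(p(t))+J(p(-t))-2J(p)=2\varepsilon t^2|W|^2+o(t^2)>0,
\]
contrary to the maximality of $p$.
\end{IEEEproof}

\section{Main Result}\label{S:main}

We first prove the improvement that symmetry allows. Part (a) is the reduction of~\cite{WK}, and part (c) follows~\cite{Hoeffding,RS}.

\begin{theorem}\label{T:upper}
Every symmetric $(n;m)$-MAC has an optimal input such that
\begin{enumerate}
\item[(a)] the support of each IPD has at most $m$ letters;
\item[(b)] users with the same support of exactly $m$ letters have the same IPD;
\item[(c)] each pair of letters is the support of at most $m-1$ different IPDs.
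\end{enumerate}
If $n=2$ or $m\le3$, this input has at most $\binom{n+m-1}{m}$ different IPDs.
\end{theorem}

\begin{IEEEproof}
Let $p$ be as in Lemma~\ref{L:flat}. We show that a violation of (a), (b) or (c) gives an $m$-dimensional space of flat forms. The users that do not move contribute a common nonzero factor, which we omit.

If $\ell_1$ has more than $m$ letters, replace it by $\ell_1+tu$, where $u$ is any linear form on its support with coefficient sum zero. These forms $u$ make up a space of dimension at least $m$.

Suppose $\ell_1\ne\ell_2$ have the same support of $m$ letters. Take a linear form $u$ on this support with coefficient sum zero, a real number $\beta$, and $v=\beta(\ell_2-\ell_1)$. Then
\begin{equation}\label{E:pair}
(\ell_1+tu-t^2\beta u)(\ell_2+tv+t^2\beta u)
=\ell_1\ell_2+t(u\ell_2+v\ell_1)+O(|t|^3),
\end{equation}
because the coefficient of $t^2$ is $uv-\beta u(\ell_2-\ell_1)=0$. Both factors are IPDs for small $|t|$. If $u\ell_2+v\ell_1=0$, then $\ell_1$ divides $u$. The coefficient sum then forces $u=0$, and hence $\beta=0$. So the flat forms $u\ell_2+v\ell_1$ make up a space of dimension $(m-1)+1=m$.

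Suppose $m$ different IPDs have support $\{a,b\}$, say $\ell_k=z_a+\theta_k(z_b-z_a)$ for $k\le m$. Their product is $\sum_je_j(\theta)z_a^{m-j}(z_b-z_a)^j$, where $e_j$ is the elementary symmetric polynomial. The Jacobian of $\theta\mapsto(e_1,\dots,e_m)$ is, up to sign, a nonzero Vandermonde determinant. Thus $(e_1,\dots,e_m)$ can move along any line, which again gives dimension $m$.

Now let $\varepsilon\to0$. Every limit point of the maximizers of $J$ maximizes $I$. The inputs satisfying both (a) and (b) form a closed set, since supports can only shrink in a limit, and a limit support of size $m$ cannot have shrunk. For $n=2$, condition (c) is closed as well. This proves (a) and (b) in general, and (c) for $n=2$ and every linear $g$.

For $m=2$, (c) is the same as (b). For $m\ge3$, take an optimal input satisfying (a) and (b) and a pair of letters. Keep the users with this support within the pair, and freeze all other users. The resulting function has the form (\ref{E:I}) with $n=2$, so it has a maximizer satisfying (c). Passing to that maximizer affects neither (a), (b), nor the other pairs. We do this for each pair in turn.

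Finally, the number of different IPDs is at most $2+(m-1)$ for $n=2$, at most $n+\binom n2$ for $m=2$, and at most $n+2\binom n2+\binom n3$ for $m=3$. Each of these equals $\binom{n+m-1}{m}$.
\end{IEEEproof}

Theorem~\ref{T:upper} says nothing about supports of size $3,\dots,m-1$. The second theorem shows that no bound of this kind holds for them.

\begin{theorem}\label{T:lower}
Let $3\le n<m$ and $N\ge2$. Every master domain has nonempty interior in $X$. In particular, there is a nonempty open set of symmetric $(n;m)$-MACs for which every optimal input consists of $N$ different IPDs of full support.
\end{theorem}

\begin{corollary}\label{C:dim}
Let $n\ge3$, $m\ge4$ and $N\ge2$. Some symmetric $(n;m)$-MAC has $N$ different IPDs in every optimal input. If $n<m$, then (\ref{E:WK}) is an equality. If $n\ge m$, then
\[
N(m-2)\le d(N,n,m)\le N(m-2)+\binom nm .
\]
\end{corollary}

The third theorem applies to all algorithms, whether or not they work by restricting the domain. In the {\em capacity problem} for $(n;m)$ we are given the table $(P_\tau)$ of a symmetric $(n;m)$-MAC with rational entries, and an integer $L$ in unary. We must output a rational number within $2^{-L}$ of $C$. The table lists $\binom{N+n-1}{n-1}$ output distributions.

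\begin{theorem}\label{T:comp}
Fix $n$ and $m$. The capacity problem is solvable in polynomial time if $n=2$ or $m\le3$. It is NP-hard if $n\ge3$ and $m\ge4$.
\end{theorem}

\section{Features of the Construction}\label{S:feat}

The lower bounds rest on four properties.

Property {\em A}, {\em balanced distributions}, provides single-user channels with a prescribed optimal input.

Property {\em B}, {\em selection}, turns a constrained maximization of $\E_pf$ into the unconstrained maximization of a mutual information.

Property {\em C}, {\em collision coordinates}, identifies the constraints and the available objectives for the collision channel.

Property {\em D}, {\em the parabola}, gives an objective that separates all users. It is the step that needs three input letters.

\subsection{Balanced Distributions}

A distribution $\pi$ on $m$ letters is {\em balanced} if there are linearly independent, strictly positive distributions $V_0,\dots,V_{m-1}$ on $m$ letters such that $D(V_j\|q)$ has the same value $C_0$ for all $j$, where $q=\sum_j\pi_jV_j$. The binary symmetric channel shows that $(1/2,1/2)$ is balanced.

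\begin{proposition}\label{P:bal}
If $m\ge3$ and $0<\pi_j<1/2$ for all $j$, then $\pi$ is balanced. On a small fixed neighborhood of any such distribution, $C_0$ can be chosen constant and rational, and the $V_j$ can be chosen continuous in $\pi$ and computable from $\pi$ to $L$ bits in time polynomial in $L$.
\end{proposition}

\begin{IEEEproof}
Let $\mathcal H$ be the space of vectors in $\R^m$ with coordinate sum zero. Each $\pi_j$ is smaller than the sum of the others. It follows that there are $v_0,\dots,v_{m-1}$ spanning $\mathcal H$ with $|v_j|=\pi_j$ and $\sum_jv_j=0$. For $m=3$ they form a triangle. For larger $m$, replace the two smallest lengths by one length slightly less than their sum and use induction. Then break that side into two sides that extend into a new dimension.

Let $q$ be uniform and put $V_j=q+\lambda v_j/\pi_j$, where $v$ now varies in $\mathcal H^m$ subject to $\sum_jv_j=0$. Then $\sum_j\pi_jV_j=q$. The function
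\[
G_j(\lambda,\pi,v)=\frac{2D(V_j\|q)}{m\lambda^2}
\]
extends analytically to $\lambda=0$, where it equals $|v_j|^2/\pi_j^2$. At $\lambda=0$ and the polygon above, every $G_j$ is $1$, and the derivative of $G=(G_j)$ in $v$ is onto $\R^m$. Otherwise there would be numbers $c_j$, not all zero, such that the vectors $c_jv_j$ are all equal. All $v_j$ would then be parallel, although $\dim\mathcal H\ge2$.

The implicit function theorem therefore solves $G_j=1$ for all $j$, for a small fixed rational $\lambda>0$ and all nearby $\pi$. The $V_j$ are positive, and $C_0=m\lambda^2/2$. They are independent because their span contains $q$ and $\mathcal H$.

To compute the solution, restrict $v$ to a fixed rational affine subspace of dimension $m$, close to the polygon, on which the derivative is invertible. Newton's iteration with a fixed rational approximation of the inverse derivative is a contraction on a small ball. It gives $L$ bits after $O(L)$ steps, each of which evaluates a fixed number of logarithms to $O(L)$ bits.
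\end{IEEEproof}

\subsection{Selection}

A {\em label} is a function $c(\tau)\in\{0,\dots,m-1\}$. Let $\pi(p)$ be its distribution under $p$. Fix a balanced $\pi^\circ$ with its $V_j$, $q$ and $C_0$, and define the {\em fiber}
\[
Z=\{p\in X:\pi(p)=\pi^\circ\}.
\]
Independence of the $V_j$ gives $C_0>0$, so $\kappa_j=D(V_j\|q)+D(q\|V_j)>0$. For $\|f\|$ small, define a symmetric MAC by
\begin{equation}\label{E:Pf}
P^f_\tau=V_j+\frac{f(\tau)}{\kappa_j}(V_j-q),\qquad j=c(\tau).
\end{equation}

\begin{proposition}\label{P:sel}
There are $a_0,a_1,a_2>0$ such that, for $\|f\|\le a_0$, the mutual information of $P^f$ satisfies
\begin{align}
I(p)&\le C_0+\E_pf-a_1|\pi(p)-\pi^\circ|^2+a_2\|f\|^2 &&(p\in X),\label{E:up}\\
I(p)&\ge C_0+\E_pf-a_2\|f\|^2 &&(p\in Z).\label{E:down}
\end{align}
The constants depend only on $\pi^\circ$ and the $V_j$, and are locally uniform in them. If $Z\ne\emptyset$ and $f$ is arbitrary, every limit point as $\eta\downarrow0$ of optimal inputs of $P^{\eta f}$ lies in $Z$ and maximizes $\E_pf$ there.
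\end{proposition}

\begin{IEEEproof}
Let $q_p$ be the output distribution. We have
\[
I(p)=\E_pD(P^f_\tau\|q)-D(q_p\|q).
\]
The derivative of $D(\cdot\|q)$ at $V_j$ in the direction $V_j-q$ is $\kappa_j$. Hence $D(P^f_\tau\|q)=C_0+f(\tau)+O(\|f\|^2)$. Also
\[
q_p-q=\sum_j(\pi_j(p)-\pi_j^\circ)V_j+O(\|f\|),\qquad
\frac{|q_p-q|^2}2\le D(q_p\|q)\le\frac{|q_p-q|^2}{\min_jq(j)} .
\]
This gives (\ref{E:down}). It also gives (\ref{E:up}), by independence of the $V_j$ and $|u+v|^2\ge|u|^2/2-|v|^2$.

If $p$ is optimal for $P^{\eta f}$, the two bounds imply
\[
\E_pf-\frac{a_1}{\eta}|\pi(p)-\pi^\circ|^2\ge\max_{p'\in Z}\E_{p'}f-2a_2\eta\|f\|^2 ,
\]
and the last statement follows.
\end{IEEEproof}

\subsection{Collision Coordinates}

Let $n\ge3$ and $m=n+1$, and regard the letter $0$ as silence. The {\em collision label} is $0$ if all users are silent. It is $a$ if exactly one user is active and that user sends $a$. Otherwise it is $n$.

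Suppose $\pi_0(p)=\prod_kp_k(0)>0$. Put $r_{ka}=p_k(a)/p_k(0)$ and $r_k=\sum_{a\ge1}r_{ka}$. Then
\[
\pi_0=\prod_k(1+r_k)^{-1},\qquad \pi_a=\pi_0\sum_kr_{ka}\quad(1\le a\le n-1).
\]
For a parameter $\rho>0$, define coordinates $w_k=(y_k,x_{k1},\dots,x_{k,n-2})$ by
\begin{equation}\label{E:coord}
1+r_k=\Bigl(1+\frac1N\Bigr)(1+\rho y_k),\qquad
r_{ka}=\frac{1+x_{ka}}{N(n-1)}\quad(1\le a\le n-2).
\end{equation}
Thus $w_k$ is an invertible affine function of $(r_{k1},\dots,r_{k,n-1})$, and
\begin{equation}\label{E:last}
r_{k,n-1}=\frac{1-\sum_ax_{ka}}{N(n-1)}+\Bigl(1+\frac1N\Bigr)\rho y_k .
\end{equation}
Let
\[
\varphi_\rho(y)=\frac{2(\rho y-\log(1+\rho y))}{\rho^2},\qquad\varphi_0(y)=y^2 .
\]
This function is analytic in $(\rho,y)$ where $1+\rho y>0$. It is convex in $y$, with minimum $\varphi_\rho(0)=0$. For $w=(w_1,\dots,w_N)$ put
\[
\Gamma_\rho(w)=\Bigl(\sum_ky_k,\ \sum_k\varphi_\rho(y_k),\ \sum_kx_{k1},\ \dots,\ \sum_kx_{k,n-2}\Bigr).
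\]
A polynomial in $w$ is {\em admissible} if it is symmetric in the users and affine in each $w_k$.

\begin{proposition}\label{P:coll}
\begin{enumerate}
\item[(i)] For $\rho>0$, the vectors $\pi(p)$ and $\Gamma_\rho(w)$ determine each other.
\item[(ii)] For $\rho>0$ and admissible $F$, there is $f$ with $\E_pf=\pi_0(p)F(w)$ whenever $\pi_0(p)>0$.
\item[(iii)] If $w_1,\dots,w_N$ are different, the gradients at $w$ of the admissible polynomials span $\R^{N(n-1)}$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Part (i) follows from
\begin{equation}\label{E:rel}
\begin{gathered}
\sum_{a=1}^{n-1}\frac{\pi_a}{\pi_0}=1+\Bigl(1+\frac1N\Bigr)\rho\sum_ky_k,\qquad
\frac{\pi_a}{\pi_0}=\frac{N+\sum_kx_{ka}}{N(n-1)}\quad(1\le a\le n-2),\\
\log\pi_0=-N\log\Bigl(1+\frac1N\Bigr)-\rho\sum_ky_k+\frac{\rho^2}2\sum_k\varphi_\rho(y_k).
\end{gathered}
\end{equation}
For (ii), each $p_k(0)w_k$ is linear in $p_k$. So $F(w)\prod_kp_k(0)$ is a symmetric multilinear form.

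For (iii), the coefficients of $\prod_k(z_0+\langle w_k,z\rangle)$ are admissible. If a tangent vector $(u_1,\dots,u_N)$ annihilates them all, then
\[
\sum_k\langle u_k,z\rangle\prod_{l\ne k}(z_0+\langle w_l,z\rangle)=0 .
\]
The factors are pairwise nonproportional, so $z_0+\langle w_k,z\rangle$ divides $\langle u_k,z\rangle$. Hence every $u_k$ is zero.
\end{IEEEproof}

\subsection{The Parabola}

Write $x_k=x_{k1}$, $\delta_k=x_k-y_k^2$ and $s_j=\sum_ky_k^j$. Let $\xi$ be the vector of all $\delta_k$ and all $x_{ka}$ with $a\ge2$. The equation $\xi=0$ says that all users lie on one parabola.

Call a polynomial {\em reachable} if it equals $F+h(\Gamma_0)$ with $F$ admissible and $h$ a polynomial. Reachable polynomials form a vector space. We use brackets for sums over pairwise different indices; for example, $[x,y,y]=\sum x_iy_jy_k$. Such sums are admissible. Expansion gives
\begin{equation}\label{E:id}
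\begin{aligned}
\textstyle\sum x_k^2&=\textstyle(\sum x_k)^2-[x,x],\\
\textstyle2\sum x_ky_k^2&=\textstyle[x,y,y]-(s_1^2-s_2)\sum x_k+2s_1\sum x_ky_k,\\
6s_4&=s_1^4-6s_1^2s_2+3s_2^2+8s_1s_3-[y,y,y,y].
\end{aligned}
\end{equation}
The first identity also applies to each $x_{ka}$. Consequently
\begin{equation}\label{E:reach}
|\xi|^2-s_1U\ \text{ is reachable, where }\ U=\tfrac43s_3-2\textstyle\sum_kx_ky_k .
\end{equation}

Choose different numbers $t_1,\dots,t_N\in[-1/2,1/2]$, placed symmetrically about $0$. Let $w^*$ be the point with $y_k=t_k$ and $\xi=0$, and let $\mathcal O$ be its orbit under permutations of the users.

\begin{proposition}\label{P:par}
For every compact $\mathcal K\subset\R^{N(n-1)}$ there are a reachable $R$ and a constant $b>0$ such that $R=0$ on $\mathcal O$ and $R(w)\ge b\operatorname{dist}(w,\mathcal O)^2$ on $\mathcal K$.
\end{proposition}

\begin{IEEEproof}
Put $c_j=\prod_{l\ne j}(t_j-t_l)^{-2}$ and
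\[
B=\sum_jc_j\prod_k(t_j^2-2t_jy_k+x_k)-\sum_k\delta_k
=\sum_jc_j\prod_k\bigl((y_k-t_j)^2+\delta_k\bigr)-\sum_k\delta_k .
\]
The products are admissible and $\sum\delta_k=\sum x_k-s_2$, so $B$ is reachable.

Use $(y,\xi)$ as coordinates, and let $\Delta$ be the distance from $y$ to the nearest permutation of $t=(t_1,\dots,t_N)$. At $\xi=0$, the function $B$ is nonnegative and vanishes only if every $t_j$ occurs among the $y_k$, that is, only if $\Delta=0$. Near these zeros it equals $\Delta^2+O(\Delta^3)$. By the choice of $c_j$, all first derivatives of $B$ in $\xi$ vanish on $\mathcal O$. Taylor's theorem and compactness give positive constants $b_1,K_1$ with
\[
B\ge b_1\Delta^2-K_1|\xi|(|\xi|+\Delta)\qquad\text{on }\mathcal K .
\]
For small $\varepsilon>0$ there is therefore $b_2>0$ with
\[
|\xi|^2+\varepsilon B\ge\bigl(\tfrac12-\varepsilon K_1\bigr)|\xi|^2+\bigl(\varepsilon b_1-\tfrac12\varepsilon^2K_1^2\bigr)\Delta^2\ge b_2(|\xi|^2+\Delta^2).
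\]
Since $\sum t_k=\sum t_k^3=0$, both $s_1$ and $U$ vanish on $\mathcal O$. In particular $U^2\le K_2(|\xi|^2+\Delta^2)$ on $\mathcal K$ for some $K_2>0$. Set
\[
R=(|\xi|^2-s_1U)+\varepsilon B+\frac{K_2}{2b_2}s_1^2 .
\]
By (\ref{E:reach}), $R$ is reachable. It vanishes on $\mathcal O$, and $R\ge\frac{b_2}2(|\xi|^2+\Delta^2)$ on $\mathcal K$. The change of coordinates is bi-Lipschitz on bounded sets, which completes the proof.
\end{IEEEproof}

\section{Binary-Input MAC}\label{S:bin}

The first two properties already show that the count in Theorem~\ref{T:upper} is exact for binary inputs.

\begin{lemma}\label{L:bin}
For $N\ge m+1$ there is a symmetric $(2;m)$-MAC for which every optimal input has at least $m+1$ different IPDs.
\end{lemma}

\begin{IEEEproof}
Let $\pi^\circ$ be the distribution of a sum of independent Bernoulli variables with different parameters $\theta_1,\dots,\theta_{m-1}\in(0,1)$. For $m=2$ take $\theta_1=1/2$. For $m\ge3$ take all parameters close to $1/3$. A binomial distribution with parameter $1/3$ and at least two trials has no probability above $4/9$. So $\pi^\circ$ is balanced in both cases.

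If $1\le\tau_1\le m$, put $c(\tau)=\tau_1-1$ and $f(\tau)=0$. Otherwise put $c(\tau)=0$ and $f(\tau)=-1$. An input lies in $Z$ and has $\E_pf=0$ exactly when
\[
\Lambda(p)=z_0^{N-m}z_1\prod_{j=1}^{m-1}\bigl((1-\theta_j)z_0+\theta_jz_1\bigr).
\]
By unique factorization, this determines $p$ up to a permutation, and $p$ has $m+1$ different IPDs. By Proposition~\ref{P:sel}, all optimal inputs of $P^{\eta f}$ are close to permutations of $p$ when $\eta$ is small. They too have at least $m+1$ different IPDs.
\end{IEEEproof}

\section{Proof of Theorem~\ref{T:lower}}\label{S:lower}

We show that every input in some open set is, up to a permutation, the only maximizer of some $\E_pf$ on its own fiber.

\begin{IEEEproof}
By splitting outputs we may assume $m=n+1$. Use the collision label. Let
\[
\mathcal K=\{w:|y_k|\le N,\ |x_{ka}|\le2n\text{ for all }k,a\},
\]
and take $R=F+h(\Gamma_0)$ from Proposition~\ref{P:par}. The point $w^*$ is interior to $\mathcal K$, so $R$ has zero gradient and a positive definite Hessian there.

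Let $p^\circ$ have coordinates $w^\circ$, and put $\pi^\circ=\pi(p^\circ)$. The following three statements hold whenever $\rho>0$ is small enough and $w^\circ$ is close enough to $w^*$.

First, $p^\circ$ is an interior point of $X$ and $\pi^\circ$ is balanced. Indeed, all $r_{ka}$ are positive by (\ref{E:coord}) and (\ref{E:last}), since $0\le t_k^2\le1/4$. By (\ref{E:rel}), both $\pi_0^\circ$ and $\pi_1^\circ+\dots+\pi^\circ_{n-1}$ tend to $(1+1/N)^{-N}\in(1/e,4/9]$ as $\rho\to0$. All entries of $\pi^\circ$ thus lie in $(0,1/2)$, and Proposition~\ref{P:bal} applies.

Second, the coordinates of the whole fiber $Z$ lie in $\mathcal K$. On $Z$ we have $\pi_0>0$ and, by Proposition~\ref{P:coll}(i), $\sum_k\varphi_\rho(y_k)=\sum_k\varphi_\rho(y_k^\circ)\le N$. Since $\varphi_\rho(\pm N)\to N^2>N$, convexity gives $|y_k|\le N$. Then $0\le r_{ka}\le r_k\le2/N$, so $-1\le x_{ka}\le2n-3$.

Third, some admissible polynomial is minimized on $Z$ exactly at the permutations of $w^\circ$. To see this, use Proposition~\ref{P:coll}(iii) to fix admissible polynomials whose gradients at $w^*$ form a basis. There is a unique linear combination $F'$ of them such that
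\[
R'=F+F'+h(\Gamma_\rho)
\]
has zero gradient at $w^\circ$. As $(\rho,w^\circ)\to(0,w^*)$, its coefficients tend to zero, and $R'\to R$ on $\mathcal K$ together with the first two derivatives. Thus $R'$ is strictly convex on a fixed small ball about $w^*$, where its only minimizer is $w^\circ$. Outside this ball and its permutations, $R$ is bounded below by a positive constant, whereas $R'(w^\circ)\to0$. Since $R'$ is symmetric, its minimizers on $\mathcal K$ are exactly the permutations of $w^\circ$. The term $h(\Gamma_\rho)$ is constant on $Z$, so $F+F'$ has the required property.

Now fix such a $\rho$. As $w^\circ$ varies near $w^*$, the input $p^\circ$ ranges over a nonempty open set $\mathcal U\subset X$. For each $p^\circ\in\mathcal U$, choose $f$ with $\E_pf=-\pi_0(p)(F+F')(w)$. Since $\pi_0$ is constant on $Z$, the maximizers of $\E_pf$ on $Z$ are the permutations of $p^\circ$.

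Let $M$ be a master domain. It contains an optimal input of $P^{\eta f}$ for every small $\eta>0$. As $M$ is compact, Proposition~\ref{P:sel} shows that it contains a permutation of $p^\circ$. So the $N!$ permuted copies of $M$ cover $\mathcal U$. A finite union of closed sets with empty interior has empty interior. Hence $M$ has interior points.

The inputs with two equal IPDs or with a zero probability form a closed set with empty interior, so they do not form a master domain. For some MAC, the maximum of $I$ on this set is therefore strictly less than $C$. Both maxima are continuous in the channel, so the strict inequality holds on an open set of symmetric MACs.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{C:dim}]
Let $n'=\min\{n,m-1\}$, so that $3\le n'<m$. Enlarge an $(n';m)$-MAC from Theorem~\ref{T:lower} to $n$ input letters. The IPDs of an optimal input are different after the new letters are merged with $0$, so they were different before.

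Merging also maps a master domain for $(n;m)$ to one for $(n';m)$. A linear map does not increase the dimension of a semialgebraic set. Hence $d(N,n,m)\ge N(n'-1)$, which gives both lower bounds.

For $n\ge m$, the inputs satisfying (a) and (b) of Theorem~\ref{T:upper} form a master domain that is a finite union of polytopes. A user with fewer than $m$ letters contributes at most $m-2$ to the dimension. All users with a given support of size $m$ together contribute $m-1$. The dimension is therefore at most $N(m-2)+\binom nm$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{T:comp}}\label{S:comp}

\subsection{Below the Threshold}

We use the following result~\cite{Renegar}. For a fixed number of variables, real solvability of a system of polynomial inequalities with rational coefficients is decidable in time polynomial in the number, degrees and bit lengths of the polynomials.

By Theorem~\ref{T:upper}, a fixed number $K=\binom{n+m-1}m$ of IPDs suffices. Enumerate the at most $(N+1)^K$ choices of their multiplicities. For each choice, the output probabilities and $\E_pH(P_\tau)$ are polynomials of degree at most $N$ in $Kn$ variables.

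Let $L'=L+O(1)$, and approximate each $H(P_\tau)$ within $2^{-L'}$. Approximate $-u\log u$ by zero on $[0,2^{-2L'}]$. On each remaining interval $[2^{-i-1},2^{-i}]$, use its Taylor polynomial about the midpoint, with rounded coefficients. The half-length of the interval is one third of its midpoint, so degree $O(L')$ gives error at most $2^{-L'}$.

Enumerate the $(2L'+1)^m$ assignments of intervals to the output probabilities. In each case we must maximize a polynomial under polynomial inequalities in a fixed number of variables. Bisection and the quoted result do this in polynomial time. The largest value found is within $2^{-L}$ of $C$.

\subsection{A Hard Problem on the Parabola}

Let a graph have vertices $1,\dots,\nu$ and clique number $\omega$. Computing $\omega$ is NP-hard. Put $\Phi(u)=2\sum u_iu_j$, summed over the edges $\{i,j\}$. Motzkin and Straus~\cite{MS} proved that the maximum of $\Phi$ on the probability simplex is $1-1/\omega$.

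We may assume that $\nu$ is large, by adding isolated vertices. In the rest of this section, $O(\cdot)$ hides a factor of at most $2^{\nu^a}$ that does not depend on $\varepsilon$, where $a$ is an absolute constant. We take $\varepsilon=2^{-\nu^{a'}}$ for a sufficiently large absolute integer $a'>a$.

Put $N=2\nu$, and for $j=1,\dots,\nu$ now let $t_j=(2j-\nu-1)/\nu^2$. Define
\[
\sigma=2\sum_jt_j^2,\qquad T(z)=\prod_{j=1}^\nu(z-t_j),\qquad Y(z)=\prod_{k=1}^N(z-y_k).
\]
The $t_j$ have spacing $2\nu^{-2}$ and sum zero, and $\nu^{-4}\le\sigma\le2/\nu$. Let $\alpha_1,\dots,\alpha_\nu$ be the coefficients of $z^{2\nu-1},\dots,z^\nu$ in $Y-T^2$. Put $u_j=-Y(t_j)/\varepsilon$ and
\begin{equation}\label{E:Psi}
\Psi(y)=\Phi(u)-\varepsilon^{-7}\Bigl[\sum_i\alpha_i^2+\Bigl(\sum_ju_j-1\Bigr)^2\Bigr].
\end{equation}

\begin{lemma}\label{L:Psi}
On $[-1,1]^N$ we have $\Psi\le1-1/\omega+O(\sqrt\varepsilon)$. There is $y^\circ\in[-1/\nu,1/\nu]^N$ with $\Psi(y^\circ)=1-1/\omega$, $\sum y_k^\circ=0$ and $\sum(y^\circ_k)^2=\sigma$.
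\end{lemma}

\begin{IEEEproof}
Let $u^\circ$ maximize $\Phi$ on the simplex, and let $S$ be the polynomial of degree less than $\nu$ with $S(t_j)=\varepsilon u_j^\circ$. Its coefficients are $O(\varepsilon)$. So $T^2-S$ is nonpositive at $t_j$ and positive at $t_j\pm\nu^{-2}$. It has at least two roots, counted with multiplicity, in each of these $\nu$ disjoint open intervals. These are all its roots, and we take them as $y^\circ$. Then all $\alpha_i$ vanish and $u=u^\circ$. The two power sums follow from $\alpha_1=\alpha_2=0$.

For the upper bound, note that $\Phi(u)=O(\varepsilon^{-2})$ on the cube. If the bracket in (\ref{E:Psi}) exceeds $\varepsilon^4$, then $\Psi<0$. So assume $|\alpha_i|\le\varepsilon^2$ and $|\sum u_j-1|\le\varepsilon^2$.

Now let $-S$ be the part of $Y-T^2$ of degree less than $\nu$. The coefficients of $S$ are $O(1)$, and
\begin{equation}\label{E:S}
S(t_j)=\varepsilon u_j+O(\varepsilon^2),\qquad S(y_k)=T(y_k)^2+O(\varepsilon^2).
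\end{equation}
By Newton's identities, the first $\nu$ power sums of the roots of $Y$ and of $T^2$ agree within $O(\varepsilon^2)$. Thus every polynomial $W$ of degree less than $\nu$ with coefficients $O(1)$ satisfies
\begin{equation}\label{E:W}
\sum_kW(y_k)=2\sum_jW(t_j)+O(\varepsilon^2).
\end{equation}
Taking $W=S$ and using (\ref{E:S}) gives $\sum_kT(y_k)^2=O(\varepsilon)$. Since $|T(z)|\ge\nu^{-2\nu}\min_j|z-t_j|$ for real $z$, each $y_k$ is within $O(\sqrt\varepsilon)$ of some $t_j$. Taking for $W$ the Lagrange basis polynomial of $t_j$ shows that the number of $y_k$ near $t_j$ is $2+O(\sqrt\varepsilon)$, hence exactly two.

It follows that $Y(t_j)=O(\varepsilon)$. So $u=O(1)$, and by interpolation the coefficients of $S$ are $O(\varepsilon)$. For $y_k$ near $t_j$, (\ref{E:S}) now gives
\[
S(t_j)\ge S(y_k)-O(\varepsilon^{3/2})\ge-O(\varepsilon^{3/2}),
\]
so $u_j\ge-O(\sqrt\varepsilon)$. Thus $u$ is within $O(\sqrt\varepsilon)$ of the simplex, and $\Psi\le\Phi(u)\le1-1/\omega+O(\sqrt\varepsilon)$.
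\end{IEEEproof}

\subsection{Above the Threshold}

Enlargement preserves $C$ and keeps the table of polynomial size. It therefore suffices to treat $n=3$, $m=4$. We use the collision label with $\rho=\varepsilon^{20}$. Put $\gamma=(0,\sigma,\sigma)$ and $\mathcal B=\{w:|y_k|\le1,\ |x_k|\le3\text{ for all }k\}$.

{\it The objective.} The polynomial $\Psi$ is symmetric and has degree at most two in each $y_k$. The absolute values of its coefficients sum to $O(\varepsilon^{-9})$. Replacing each $y_k^2$ by $x_k$ gives an admissible $\tilde\Psi$ with $|\tilde\Psi-\Psi|=O(\varepsilon^{-9})|\xi|$ on $\mathcal B$. By (\ref{E:id}), the admissible polynomial
\[
A=\tfrac12\sigma^2-[x,x]-[x,y,y]-\tfrac16[y,y,y,y]
\]
satisfies $A=|\xi|^2+O(|\Gamma_0-\gamma|)$ on $\mathcal B$. Let $F=\tilde\Psi-\varepsilon^{-19}A$. If $w\in\mathcal B$ and $\Gamma_0(w)=\gamma+O(\rho)$, then
\begin{equation}\label{E:F}
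F\le\Psi+O(\varepsilon^{-9})|\xi|-\varepsilon^{-19}|\xi|^2+O(\varepsilon)
\le\Psi+O(\varepsilon)\le1-\frac1\omega+O(\sqrt\varepsilon).
\end{equation}

{\it The fiber.} Let $\pi^\circ$ correspond to $\Gamma_\rho=\gamma$ in (\ref{E:rel}):
\[
\pi_0^\circ=\Bigl(1+\frac1N\Bigr)^{-N}e^{\rho^2\sigma/2},\qquad
\pi^\circ_1=\frac{\pi_0^\circ}2\Bigl(1+\frac\sigma N\Bigr),\qquad
\pi^\circ_2=\frac{\pi_0^\circ}2\Bigl(1-\frac\sigma N\Bigr),\qquad
\pi_3^\circ=1-2\pi_0^\circ .
\]
As $\nu\to\infty$, this tends to $(\frac1e,\frac1{2e},\frac1{2e},1-\frac2e)$. We use Proposition~\ref{P:bal} on a fixed neighborhood of the limit. Then $C_0$ and the constants in Proposition~\ref{P:sel} are absolute.

Suppose $|\pi(p)-\pi^\circ|\le\rho^3$. By (\ref{E:rel}),
\[
\sum y_k=O(\rho^2),\qquad\sum x_k=\sigma+O(\rho^3),\qquad\sum\varphi_\rho(y_k)=\sigma+O(\rho).
\]
The last sum is less than $1/2$, so $|y_k|\le1$. Then $r_k\le2/N$, so $|x_k|\le3$. Since $\varphi_\rho(y)=y^2+O(\rho)$ on $[-1,1]$, inequality (\ref{E:F}) applies to $p$.

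Conversely, take $y^\circ$ from Lemma~\ref{L:Psi}, and put $x_k=(y_k^\circ)^2$ and $y=\mu y^\circ$. At $\mu=1$ we have $F=1-1/\omega$. For $\mu\in[1/2,2]$ we have $\sum\varphi_\rho(y_k)=\mu^2\sigma+O(\rho)$. By the intermediate value theorem, $\Gamma_\rho=\gamma$ for some $\mu=1+O(\rho)$. By (\ref{E:coord}) and (\ref{E:last}), these are the coordinates of an input. It lies in $Z$, and it has
\begin{equation}\label{E:Flow}
F=1-1/\omega+O(\varepsilon^{-19}\rho)=1-1/\omega+O(\varepsilon).
\end{equation}

{\it The channel.} Take $f$ with $\E_pf=\pi_0(p)F(w)$. The value $f(\tau)$ is found by evaluating this multilinear form at deterministic inputs of composition $\tau$. In each monomial of $F$, the factor $1$, $y_k$ or $x_k$ of user $k$ is replaced, respectively, by
\begin{equation}\label{E:subst}
p_k(0),\qquad \frac1\rho\Bigl(\frac N{N+1}-p_k(0)\Bigr),\qquad 2Np_k(1)-p_k(0).
\end{equation}
Hence $\|f\|=O(\varepsilon^{-19}\rho^{-N})$, which is at most $\rho^{-N-1}$. Let $\eta=\rho^{2N+10}$, so that $\|\eta f\|\le\rho^{N+9}$ and $\|\eta f\|^2\le\eta\rho^8$.

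Consider the MAC $P^{\eta f}$. If $|\pi(p)-\pi^\circ|>\rho^3$, then (\ref{E:up}) gives $I(p)<C_0$. For all other inputs we combine (\ref{E:up}) with (\ref{E:F}). For a lower bound we combine (\ref{E:down}) with (\ref{E:Flow}). The result is
\begin{equation}\label{E:C}
C=C_0+\eta\pi_0^\circ\Bigl(1-\frac1\omega+O(\sqrt\varepsilon)\Bigr).
\end{equation}

{\it The running time.} The polynomial $\Psi$ is an explicit linear combination of the $O(N^2)$ products $e_i(y)e_j(y)$, $0\le i,j\le N$. After $y_k^2$ is replaced by $x_k$, these become the coefficients of
\[
\prod_k\bigl(1+(z+z')y_k+zz'x_k\bigr).
\]
Likewise $A$ is a combination of coefficients of $\prod_k(1+zy_k+z'x_k)$. Under (\ref{E:subst}), each product becomes a product of $N$ explicit polynomials in $z,z'$. So each of the $\binom{N+2}2$ values $f(\tau)$ is computable in polynomial time.

The number $\log(1/\eta)$ is polynomial in $\nu$. By Proposition~\ref{P:bal} and (\ref{E:Pf}), we can therefore compute in polynomial time a rational symmetric MAC whose entries are within $\eta^2$ of those of $P^{\eta f}$. The entries are bounded away from zero, so the capacity changes by $O(\eta^2)$. The possible values of $1-1/\omega$ differ by at least $\nu^{-2}$. By (\ref{E:C}), an approximation of the capacity within $\eta^2$ determines $\omega$. This proves Theorem~\ref{T:comp}. \hfill$\blacksquare$

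\section{Conclusions}\label{S:concl}

For a symmetric MAC, the reduction of Watanabe and Kamoi can be improved to one whose dimension is bounded independently of $N$ exactly when the input is binary or there are at most three outputs. The reason is that supports of size $2$ and of size $m$ need only a bounded number of IPDs, while every size in between can need $N$ of them. The first such size occurs at three inputs and four outputs, where a perturbed noisy collision channel already requires a different IPD for each user.

Like the theorems of~\cite{WK}, our structural results concern exact optimality, and the hardness result needs a precision that increases with $N$. This restriction is necessary for the number of IPDs. Daskalakis and Papadimitriou~\cite{DP} showed that, for fixed $n$ and any tolerance, the IPDs can be rounded to a finite grid independent of $N$ while the distribution of the composition changes by at most that tolerance in total variation. For fixed alphabets, a bounded number of IPDs therefore comes within any fixed distance of the capacity.

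Below the threshold, Lemma~\ref{L:bin} shows that the count $\binom{n+m-1}{m}$ is exact for $n=2$. We have not determined whether it is exact for $n\ge3$ and $m\le3$.

\end{document}
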